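\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill\mbox{\rule{.07in}{.1in}}}
\def\eps{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Shilnikov homoclinic orbits through canards in a three time scale model for mixed-mode oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the three time scale system that Jalics, Krupa and Rotstein derived from a model of an entorhinal neuron. We show that homoclinic orbits to its equilibrium are governed by an explicit algebraic surface in parameter space, on which the stable manifold is a parabola in the singular limit. On one side of this surface, for sufficiently small singular parameter $\eps$, a hyperbolic equilibrium has no homoclinic orbit. On the other side we construct Shilnikov homoclinic orbits with canard segments, provided that the relaxation rate $\beta$ of the intermediate variable is small and $\eps$ is small depending on $\beta$. They occur at a distance $\exp(-(C_*+o(1))/\beta^2)$ from the surface, where $C_*\approx5.53$ is given by Bessel functions. Some remain subthreshold and others contain a spike. The latter give rise to hyperbolic chaotic sets of mixed-mode oscillations with arbitrarily many small oscillations between spikes. In the same regime we find the asymptotic rotation number of the super-slow manifold, and parameter values at which its singular limit converges to the equilibrium. The proofs do not use computer assistance.
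\end{abstract}

\maketitle

\textbf{Mixed-mode oscillations are often explained either by canards or by an orbit homoclinic to a saddle-focus. In models with one fast and two slower variables the signs of such an orbit are common, while the orbit itself is very hard to find. For a model of neuronal origin we prove that the orbit is absent in an explicit parameter region. In a suitable asymptotic regime we prove that it is present exponentially close to the boundary of that region, where it contains a canard and produces chaos.}

\section{Introduction}\label{sec-intro}

In a mixed-mode oscillation (MMO), large excursions, such as the spikes of a neuron, are separated by runs of small oscillations; see the survey \cite{survey}. One classical explanation is a homoclinic orbit to a saddle-focus, near which Shilnikov's theorem gives chaos \cite{Shil,Tresser}. Another is based on canards, which are trajectories that follow a repelling slow manifold \cite{W05,BKW}. Koper and Gaspard observed behavior of the first kind but could not locate the homoclinic orbit \cite{KG,Koper}. This situation became known as incomplete homoclinicity.

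Jalics, Krupa and Rotstein \cite{JKR} derived a three time scale system in which canards and a saddle-focus act together. Its spiking trajectories all return along one curve, the super-slow manifold, and their fate depends on how close this curve comes to the stable manifold of the equilibrium. These authors suggested that their system is close to a homoclinic bifurcation and that its small amplitude chaos is related to the Shilnikov scenario. They also asked for an estimate of the number of rotations.

Near the fold, their system is a case of Guckenheimer's normal form for singular Hopf bifurcation \cite{G08}, whose bifurcations were catalogued in \cite{GM}. The work closest to ours is that of Guckenheimer and Lizarraga \cite{GL}. They found Shilnikov orbits numerically in a cubic extension of this normal form and in the Koper model, and they formulated a geometric model whose hypotheses imply such orbits. Further numerical results are in \cite{MKO}. Rigorous results in this setting include a computer-assisted proof of a tangency of invariant manifolds \cite{GJM} and the existence of canard cycles \cite{dud}. Saddle-focus homoclinic orbits have been constructed in other settings: in food chains \cite{DH}, in systems with two fast variables \cite{CS}, and near Hopf-zero singularities \cite{BIS}. We know of no earlier proof that homoclinic orbits with canard segments to the saddle-focus occur in the singular Hopf normal form or in the model of \cite{JKR}.

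The main difficulty is that the one-dimensional stable manifold must follow the attracting slow manifold backward in time, and in that direction the slow manifold repels strongly. We observe that at one resonance the stable manifold is an explicit parabola. On one side of the resonance its Taylor coefficients have a common sign, which leads to a proof of non-existence. On the other side, in an asymptotic regime, we can prescribe the point at which it leaves the slow manifold. We then match this point with a canard.

The picture of a homoclinic orbit selected by the jump point of a canard is taken from \cite{GL}. The first integral that we use to follow the small oscillations is standard \cite{KS,KPK}. Taylor coefficients were used to determine where an invariant manifold goes in \cite{flap}, for planar saddle-nodes.

Section \ref{sec-model} introduces the equations and the resonance. Section \ref{sec-analysis} states the results and proves non-existence. It then follows the stable manifold, the small oscillations, the canard and the return after a spike, and joins these pieces by a degree argument. Section \ref{sec-disc} discusses the scope of the results.

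\section{The model}\label{sec-model}

\subsection{Model equations}

The system of \cite{JKR} is
\begin{equation}\label{orig}
x'=-y+x^2+D_1x^3,\qquad y'=\eps^2(x-z),\qquad z'=\eps(\eps\mu+ax-\beta z),
\end{equation}
with $D_1<0$ and $0<a<\beta$. Our $\beta$ and $\mu$ are called $-b$ and $\bar\mu$ there. Replacing $(x,y,z,t)$ by $(\eps x,\eps^2y,\eps z,t/\eps)$ gives
\begin{equation}\label{sys}
x'=F(x)-y,\qquad y'=x-z,\qquad z'=\mu+ax-\beta z,
\end{equation}
where $F(x)=x^2-dx^3$ and $d=\eps|D_1|$. We work with \eqref{sys} and write $n=x'$, so that
\begin{equation}\label{neq}
n'=F'(x)n+z-x .
\end{equation}
For $d>0$, a \emph{spike} is an excursion into $x>1/(2d)$.

For $d=0$ and $(x,z)\to(-x,-z)$, system \eqref{sys} is the rescaled normal form of \cite{G08,GM} with $(A,B,C)=(-a,0,\beta)$. The singular limit of that normal form is $\beta\to0$ with $a/\beta$ of order one.

\subsection{The equilibrium}

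The only equilibrium is $P=(x_0,F(x_0),x_0)$, with $x_0=\mu/(\beta-a)$. Put $(X,Y,Z)=(x,y,z)-P$ and $f=F'(x_0)$. Then
\[
X'=fX+G(X)-Y,\qquad Y'=X-Z,\qquad Z'=aX-\beta Z,
\]
where $G=G_2X^2-dX^3$ and $G_2=1-3dx_0$. With $D$ denoting the time derivative, elimination of $Y$ and $Z$ gives
\begin{equation}\label{scalar}
\chi(D)X=D(D+\beta)G(X),\qquad \chi(r)=r(r+\beta)(r-f)+r+\beta-a .
\end{equation}
Here $\chi$ is the characteristic polynomial at $P$. Since $\chi(-\beta)<0<\chi(0)$, it has a root $-\lambda\in(-\beta,0)$. We have $\chi(r)=(r+\lambda)(r^2-2\rho r+\Omega)$, where
\begin{equation}\label{eig}
2\rho=f-\beta+\lambda,\qquad \Omega=1-(\beta-\lambda)(\lambda+f),\qquad \beta-a=\lambda\Omega .
\end{equation}
If $0<\rho<\sqrt\Omega$, then $P$ is a saddle-focus with \emph{index} $\sigma=\rho/\lambda$. Shilnikov's condition is $\sigma<1$.

\subsection{A resonance}

Let $d=0$ and define
\begin{equation}\label{coords}
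u=X'+\lambda X,\qquad w=\frac{\beta Y-Z}{\Omega},\qquad v=X+w,\qquad \kappa=\beta-2\lambda .
\end{equation}
Then $(X,u,v)$ are global coordinates, $Y=(f+\lambda)X+X^2-u$, and $w'=\lambda X$. Using \eqref{eig} we obtain
\begin{equation}\label{nf}
X'=u-\lambda X,\qquad u'=2(\rho+X)u-\Omega v+\kappa X^2,\qquad v'=u .
\end{equation}
For $\kappa=0$ the axis $u=v=0$, which is a parabola in $(x,y,z)$, is invariant and consists of solutions converging to $P$. In the original parameters, $-\beta/2$ is an eigenvalue exactly when
\begin{equation}\label{Delta}
\Delta:=a-\frac\beta2-\frac{\beta^3}{8}-\frac{\beta^2\mu}{2(\beta-a)}
\end{equation}
vanishes, because $\chi(-\beta/2)=-\Delta$ for $d=0$.

For $X<0$ we use $s=-X$ and $p=-u$. Then $n=\lambda s-p$ and
\begin{equation}\label{left}
s'=p-\lambda s,\qquad p'=-2(s-\rho)p+\Omega v-\kappa s^2,\qquad v'=-p .
\end{equation}

\section{Analysis of homoclinic orbits}\label{sec-analysis}

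\subsection{Outline of the results}

\begin{thm}\label{thm-no}
Fix $0<a<\beta$ and $\mu$. Suppose that either $d=0$ and $\Delta\le0$, or $\Delta<0$ and $d>0$ is sufficiently small. If $P$ is hyperbolic, then \eqref{sys} has no orbit homoclinic to $P$.
\end{thm}

Let $\zeta_*\approx3.326$ be the unique positive root of $\zeta I_0(\zeta)=4I_1(\zeta)$, where $I_0$ and $I_1$ are modified Bessel functions. Let $\gamma$ be the \emph{special solution} of \cite{JKR}, that is, the $d=0$ limit of the super-slow manifold. We construct it independently in Section \ref{sec-special}.

\begin{thm}\label{thm-yes}
There is a constant $\sigma_0\in(0,\frac12)$ with the following property. Fix $\sigma_0<\sigma_1<\sigma_2$ and $\eta>0$. Given $\beta$, call $(a,\mu)$ admissible if, for $d=0$, $P$ is a saddle-focus with index in $[\sigma_1,\sigma_2]$, and
\[
\Delta>0,\qquad \Bigl|\beta^2\log\Delta+\tfrac12\zeta_*^2\Bigr|<\eta .
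\]
Put $K_\beta=(\sigma_1^{-1}-\sigma_2^{-1}-\eta)\beta^{-2}$. For every sufficiently small $\beta>0$ there is $d_0(\beta)>0$ such that the following hold.
\begin{description}
\item[(a)] For each $d\in[0,d_0)$ and $\sigma\in[\sigma_1,\sigma_2]$ there is an admissible pair, with index $\sigma$ at $d=0$, for which $P$ has a homoclinic orbit without spikes. On this orbit $|\beta\max x-\zeta_*^2/8|<\eta$.
\item[(b)] For $d=0$ there are at least $K_\beta$ admissible pairs for which $\gamma(t)\to P$ as $t\to+\infty$.
\item[(c)] For each $d\in(0,d_0)$ there are at least $K_\beta$ admissible pairs for which $P$ has a homoclinic orbit with exactly one spike.
\end{description}
\end{thm}

\begin{cor}\label{cor}
Let $\sigma_2<1$ and let $d$ be sufficiently small. For each pair in {\rm(c)} and each $k$, system \eqref{sys} has a compact hyperbolic invariant set of positive entropy whose trajectories spike infinitely often, with at least $k$ local maxima of $x$ between consecutive spikes. This set contains periodic MMOs with one spike per period, and it persists for nearby parameter values. For each pair in {\rm(a)} there is a hyperbolic set of positive entropy without spikes.
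\end{cor}
{\bf Proof}
Shilnikov's theorem \cite{Shil,Tresser} applies to any homoclinic orbit to a saddle-focus of index less than one in a smooth three-dimensional flow. It states that every neighborhood of the closed loop contains a hyperbolic set on which the return map, taken once around the loop, is conjugate to the full shift on two symbols. Along our loops $x$ has infinitely many nondegenerate maxima as $t\to-\infty$. In case (c) the level $1/(2d)$ is crossed transversally (Section \ref{sec-spike}). It therefore suffices to take a small enough neighborhood. \qed

\subsection{A bound for the homoclinic behavior}

Suppose that $-\lambda$ is the only stable eigenvalue and that the other two have positive real part. The stable manifold $W^s(P)$ is analytic. After a time shift, each of its branches has an expansion
\[
X=\sum_{j\ge1}c_j\xi^j,\qquad \xi=e^{-\lambda t},\qquad c_1=\pm1,
\]
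convergent for small $\xi$. Let $[\,\cdot\,]_j$ denote the coefficient of $\xi^j$. Equation \eqref{scalar} gives, for $j\ge2$,
\begin{equation}\label{rec}
c_j=-\omega_j[G(X)]_j,\qquad \omega_j=\frac{j(j\lambda-\beta)}{(j-1)\chi_j},\qquad \chi_j=j^2\lambda^2+2\rho\lambda j+\Omega>0 .
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm-no}}
Suppose there is a homoclinic orbit. Since $\chi(0)>0$, the number of stable eigenvalues is odd, and hence equal to one. By hypothesis $\chi(-\beta/2)\ge0$, so $\beta/2\le\lambda<\beta$. Also $f=2\rho+\beta-\lambda>0$, and we may assume $\frac12\le G_2\le2$. We show that neither branch of $W^s(P)$ exists and is bounded for all time.

Let $c_1=-1$. All $\omega_j$ are nonnegative, so \eqref{rec} gives $c_j\le0$ by induction. If the solution exists for all time, then $X$ is analytic at every $\xi>0$. By Pringsheim's theorem, a power series with coefficients of one sign and finite radius of convergence is singular at the positive end of its interval of convergence. The series is therefore entire, and $X\le-\xi$ is unbounded.

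Let $c_1=1$, and let a dot denote differentiation in backward time. The function $W=Z-(\beta-\lambda)(Y+\lambda X)$ satisfies
\[
\dot W=\lambda W+\lambda(\beta-\lambda)G(X),\qquad W=\chi_1\xi+O(\xi^2).
\]
Thus $W$ is positive and grows exponentially as long as $G(X)\ge0$. This finishes the proof for $d=0$.

For $d>0$, a bounded branch must therefore reach $X=G_2/(2d)$ in backward time. When it first does so, $\dot X\ge0$, and hence $Y\ge G_2^3/(8d^2)$ and $Z>(\beta-\lambda)Y$. By \eqref{eig}, $\beta-\lambda=a/(1+\lambda(\lambda+f))$ is bounded below as $d\to0$. Consequently, while $X\le4/d$, $Y$ increases and $Z$ grows exponentially. A bounded branch must then enter
\[
\{X\ge4/d,\ Y\ge-X,\ Z\ge-X\}.
\]
In this set $\dot X\ge X^2$, $\dot Y\ge-2X$ and $\dot Z\ge-2\beta X$. The set is backward invariant and $X$ blows up, a contradiction. \qed

\subsection{The stable manifold near the resonance}

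For the rest of the paper $\beta$ is small. We parametrize $(a,\mu)$ by $\sigma\in[\sigma_1,\sigma_2]$ and $\ell\in[\frac12,1]$ as follows. Put
\[
\kappa=e^{-8\ell/\beta^2},\qquad \lambda=\tfrac12(\beta-\kappa),\qquad \rho=\sigma\lambda,
\]
define $f,\Omega,a$ by \eqref{eig}, and set $\mu=\lambda\Omega f/2$. For $d=0$ this gives a saddle-focus of index $\sigma$. Different $(\sigma,\ell)$ give different $(a,\mu)$, and
\begin{equation}\label{pars}
\begin{gathered}
a=\lambda+O(\lambda^3),\qquad x_0=\lambda(\sigma+\tfrac12)+\tfrac12\kappa,\qquad \mu=\lambda^2(\sigma+\tfrac12)+O(\lambda^4),\\
\Omega=1+O(\lambda^2),\qquad \Delta=\tfrac12\kappa(1+O(\lambda^2)),\qquad \log\kappa=-2\ell/\lambda^2+o(1).
\end{gathered}
\end{equation}
Unless stated otherwise, $d=0$ and $o(1)$ refers to $\beta\to0$, uniformly in $(\sigma,\ell)$. The letters $c,C$ denote positive constants independent of $\beta$. On the surface $n=0$ we use the coordinates
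\[
Q=(\lambda s,\lambda v),
\]
which are an invertible function of $(x,z)$.

\begin{prop}\label{prop-stable}
The branch $c_1=-1$ of $W^s(P)$ contains a nondegenerate minimum of $x$, depending continuously on $(\sigma,\ell)$, with coordinates $Q^s=(\ell,0)+o(1)$. After this minimum $x<x_0$.
\end{prop}
{\bf Proof}
Write $X=-\xi+\Xi$ with $\Xi=\sum_{j\ge2}c_j\xi^j$. By \eqref{rec},
\[
c_2=2\kappa/\chi_2,\qquad c_j=\omega_j\bigl(2c_{j-1}-[\Xi^2]_j\bigr),\quad 0<\omega_j\le\frac1{j\lambda}\quad(j\ge3).
\]
We use the Banach algebra norm $\sum|c_j|24^j$. The operator $(\mathcal T\Xi)_j=2\omega_jc_{j-1}$ satisfies $\|\mathcal T^k\|\le(48/\lambda)^k/k!$, so $\|(I-\mathcal T)^{-1}\|\le e^{48/\lambda}$. Let $c_j^0>0$ solve the recursion without its quadratic term. The contraction principle gives $\|\Xi\|\le\kappa e^{C/\lambda}$ and $\sum|c_j-c_j^0|24^j\le\kappa^2e^{C/\lambda}=o(\kappa)$. Since $j\omega_j\le1/\lambda$, the recursion gives the same bounds, with a larger $C$, when a factor $j$ is inserted in the sums.

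We have $v=\sum(j-1)c_j\xi^j/j$ and $p=\lambda\sum(j-1)c_j\xi^j$. Put $b_j=(j-1)c_j^024^j/j$. At $\xi=24$,
\[
v=\sum b_j+o(\kappa),\qquad p-v=\sum(\lambda j-1)b_j+o(\kappa).
\]
Here $b_2\ge2\kappa$, and for $3\le j\le j_0:=\lceil2/\lambda\rceil$,
\[
\frac{b_j}{b_{j-1}}=\frac{48(j-1)}{\chi_j}\Bigl(\lambda-\frac{\kappa}{j-2}\Bigr)\ge4\lambda(j-1).
\]
The geometric mean of $i,\dots,j_0-1$ is at least $(j_0-1)/e\ge1/(2\lambda)$. Hence $b_{j_0}\ge2^{1/\lambda}b_i$ for $i\le1/\lambda$, and the term $j=j_0$ outweighs all negative terms in $p-v$. At $\xi=24$ we therefore have
\[
s=24+o(1),\qquad 0<v<p,\qquad \kappa\le p\le\kappa e^{C/\lambda}.
\]

Now follow \eqref{left} backward while $p<\lambda s$. Then $s$ increases, the cone $0<v<p$ is preserved, and $\dot p\ge(2s-2)p$. So $p=\lambda s$ is reached in finite time, transversally. This is the required minimum. Up to that point $d\log p/ds\ge(2s-2)/(\lambda s)$. It follows that $\kappa s^2/p\le C$ and
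\[
\log p\ge\log\kappa+\frac2\lambda(s-\log s-24).
\]
At the minimum this gives $\lambda s\le\ell+o(1)$.

While $p\le\lambda$ we also have $d\log p/ds\le(2s+C)/(\lambda(s-1))$, and so $\log p\le\log\kappa+(2s+C\log s)/\lambda$. Thus $\lambda s\ge\ell-o(1)$ already when $p=\lambda$. Finally $0<v<p=\lambda s$ at the minimum, so $\lambda v=o(1)$. \qed

\subsection{Growth of the small oscillations}

Define $R,\phi,\theta$ and $H$ by
\[
(v,u)=R(\cos\phi,-\sin\phi),\qquad z=\lambda(\theta+y+\tfrac12),\qquad H=e^{-2y}(\tfrac12-n),
\]
where $\phi$ is a real angle, continuous along trajectories. By \eqref{sys} and \eqref{pars},
\begin{equation}\label{Htheta}
H'=-2zne^{-2y},\qquad \theta'=\lambda(\sigma-\theta-y)+O\bigl(\lambda^2(1+|x|+|z|)\bigr).
\end{equation}
We consider trajectories starting in
\[
\mathcal B=\{0<R\le\delta/2,\ \ |w|\le\delta\lambda,\ \ \kappa w^2\le\lambda^3R\}.
\]
Constants in $O(\delta)$ are independent of $\delta$, and those in $O_\delta$ may depend on it.

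\begin{prop}\label{prop-grow}
There is $\sigma_0\in(0,\frac12)$ such that, if $\sigma_1>\sigma_0$, the following holds for all small $H_0,\delta>0$ and then all small $\beta$. A trajectory starting in $\mathcal B$ reaches $H=H_0/2$ at a first time $T_0$. On $[0,T_0]$ we have $R>0$, and $\frac3{16}\le\theta\le\sigma_2+1$ whenever $H\le3H_0$. Moreover,
\begin{equation}\label{angle}
\phi(T_0)-\phi(0)=\frac{1+O(\delta)}{\rho}\log\frac{\delta}{R(0)}+O_\delta(1/\lambda).
\end{equation}
\end{prop}
{\bf Proof}
We first follow the trajectory to $R=\delta$. Write \eqref{nf} as
\[
v'=u,\qquad u'=v(2u-\Omega)+2(\rho-w)u+\kappa X^2,\qquad w'=\lambda(v-w).
\]
Assume provisionally that $|w|\le\lambda$ and $\kappa X^2\le\lambda^2R$. The function $\tilde w=w-\lambda(v^2-u)/\Omega$ satisfies $\tilde w'=-\lambda\tilde w+O(\lambda^2\delta)$, so $w=O(\delta\lambda)$. Put
\[
E=\frac{v^2}2+\int_0^u\frac{t\,dt}{\Omega-2t}-\rho uv=(\tfrac12+O(\delta))R^2 .
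\]
Its first two terms have total derivative $(2(\rho-w)u^2+\kappa X^2u)/(\Omega-2u)$, and $(uv)'=u^2-v^2+O(\delta)R^2$. Therefore
\[
E'=2\rho(1+O(\delta))E,\qquad \phi'=1+O(\delta).
\]
In particular $R(t')\le2R(t)$ for $t'\le t$. The equation for $w$ then gives $|w(t)|\le\max(|w(0)|,2R(t))$, and so $\kappa X^2\le C\lambda^3R$. Both provisional bounds thus persist. The trajectory reaches $R=\delta$ having gained the main term of \eqref{angle}. There $\theta=\sigma+O(\delta)$, because $z=x_0+\beta Y-\Omega w$.

For $\lambda=0$ and fixed $\theta$, the $(x,y)$ system is $x'=x^2-y$, $y'=x$. Its level curves $0<H<\frac12$ are periodic orbits surrounding the origin. We use the averaging theorem \cite{SVM}: on a compact family of such orbits, $(H,\theta)$ stays within $O(\lambda)$ of the solution of the averaged equations for times $O(1/\lambda)$.

Let $\Pi$ be the period of an orbit, and define the following integrals over its interior:
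\[
A=\iint e^{-2y}\,dx\,dy,\qquad M=\iint ye^{-2y}\,dx\,dy .
\]
The coarea formula gives $dA/dH=-\Pi/2$. It also shows that $M_A=dM/dA$ is the time average of $y$. This equals the time average of $x^2$, so $M_A\ge0$, and $M_A=O(A)$ as $A\to0$. As $H\to0$ the interior exhausts $y>x^2-\frac12$, so $A\to A_\infty<\infty$ and $M/A\to\frac14$. Hence $J=\int_0^{A_\infty}M_A\,dA/A$ is finite.

By Green's theorem, $\oint-2(\theta+y+\frac12)e^{-2y}dx=-4(\theta A+M)$. With $\tau=\lambda t$ and $g=\theta+M/A$, the average of \eqref{Htheta} is therefore
\[
A_\tau=2Ag,\qquad \theta_\tau=\sigma-\theta-M_A .
\]
For $\alpha=\frac12-g$ this gives
\[
\alpha_\tau=(\tfrac12-\sigma)-\alpha+2\alpha(M_A-M/A).
\]
Put $\alpha_0=e^{-4J}/32$ and $\sigma_0=\frac12-\frac12\alpha_0$. For small $\delta$ we have $\alpha\le\alpha_0$ initially. Whenever $\alpha_0\le\alpha\le\frac14$ we have $d\log\alpha/dA\le4M_A/A$. It follows that $\alpha\le\frac1{32}$ throughout.

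Thus $A$ grows exponentially in $\tau$ and reaches any level below $A_\infty$ in bounded $\tau$. For $H\le3H_0$ with $H_0$ small, $\theta\ge\frac{15}{32}-M/A>\frac15$. Also $\theta\le\sigma+O(\delta)$. The averaging theorem gives the remaining claims, since $(v,u)=(x,n)+O(\lambda)$ stays away from zero during this stage. \qed

\subsection{The last oscillations}

We label the maxima of $x$ as follows. Take the first maximum before $T_0$ at which $H<2H_0$. There $H>H_0$, and $\phi/2\pi$ is within $o(1)$ of an integer $m_0$. Give this maximum the label $m_0$, and give the following maxima the labels $m_0+1,m_0+2,\dots$. Denote their values by $x_m$. At a maximum $H=\frac12e^{-2x^2}$.

We stop at the first maximum with $H\le\lambda^2$, or when $x$ reaches $2/\lambda$, whichever occurs first. The stopping point receives the next label $N$, and $x_N$ is the value of $x$ there. We call $N$ the \emph{rotation number}. Let $\bar x>0$ satisfy $\frac12e^{-2\bar x^2}=H_0$, and put
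\[
L_m=\begin{cases}\lambda\bar x,&m<m_0,\\ \lambda\max(x_m,\bar x),&m_0\le m\le N,\\ 2,&m>N.\end{cases}
\]
Note that $L_m=o(1)$ for $m<N$.

\begin{prop}\label{prop-last}
Let $H_0$ be small. Every trajectory starting in $\mathcal B$ reaches its stopping point, and the following hold.
\begin{description}
\item[(i)] $N-m_0=O(1/\lambda)$ and $N=\phi(T_0)/2\pi+O_\delta(1/\lambda)$.
\item[(ii)] The last rise of $x$ passes $x=1$, with $y=O(1)$ and $z=O(\lambda)$. From there on $0<z<0.6x$. If the rise ends in a maximum, then $0\le n<\frac12$ on it.
\item[(iii)] If $\lambda^2<H\le3\lambda^2$ at a labeled maximum, then the next rise reaches $x=2/\lambda$ with $n>0$ and $y=O(\log(1/\lambda))$.
\item[(iv)] Each $L_m$ is a continuous function of the initial point, the initial angle, and $(\sigma,\ell)$.
\end{description}
\end{prop}
{\bf Proof}
Start at the maximum $m_0$ and consider the set
\[
\mathcal D=\{\lambda^2\le H\le3H_0,\ \tfrac18\le\theta\le\sigma_2+2\}.
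\]
In $\mathcal D$ we have $x^2-\frac12<y\le C\log(1/H)$ and $\lambda/8\le z\le C\lambda\log(1/H)$. If $|n|\le\frac14$ and $H\le3H_0$, then $e^{-2y}\le12H_0$, so $|x|\ge2$. Since $n'=x(2n-1)+z$, the strip $|n|\le\frac14$ is crossed at speed at least $\frac12$, downward when $x\ge2$ and upward when $x\le-2$. Outside the strip $|x'|\ge\frac14$. Hence the critical points of $x$ are nondegenerate, and maxima with $x\ge2$ alternate with minima with $x\le-2$. Any part of one oscillation on which $H\ge h$ lasts at most $C\log^{1/2}(1/h)$.

Suppose that $H=h\le2H_0$ at a maximum. While $x$ falls, $0\le H'/H\le2z$. So $H$ increases by at most $C\lambda h\log^{3/2}(1/h)\le\lambda/20$. While $x$ rises, $H$ decreases and $y\le x^2$. If $z\ge\lambda/9$, a rise across $|x|\le1$ lowers $H$ by at least
\begin{equation}\label{drop}
\frac{2\lambda}9\int_{-1}^1e^{-2x^2}dx>\frac\lambda4 .
\end{equation}
Thus the values of $H$ at successive maxima in $\mathcal D$ decrease by at least $\lambda/5$. Summing \eqref{Htheta} over the oscillations, the total variation of $\theta$ is at most
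\[
C\int_0^{2H_0}\log^{3/2}(1/h)\,dh+C\lambda\log^{3/2}(1/\lambda)<\tfrac1{16}.
\]
The trajectory therefore remains in $\mathcal D$ until it reaches $H=\lambda^2$. This happens during a rise, after $O(1/\lambda)$ oscillations.

If $x<1$ at that moment, continue to $x=1$. As long as $0<z\le C\lambda\log(1/\lambda)$, $H$ decreases and the argument about the strip still applies, so this takes time $O(\log^{1/2}(1/\lambda))$. The time spent in $0\le x\le1$ is at most $4$. The equation $(n-\frac12)'=2x(n-\frac12)+z$ then gives $n\le\frac12+o(1)$, and hence $-\frac12-o(1)\le y\le x^2$. Also $\theta$ changes by $o(1)$. So the assumed bounds on $z$ persist, and in fact $z\ge\lambda/9$.

While $x\ge1$ and $x$ rises, the inequalities $0<z<0.6x$ are preserved, by \eqref{pars}. Hence $H$ decreases and $y'\ge0.4$. Since $y\le x^2$, the rise reaches a maximum or the level $2/\lambda$ in finite time. At a maximum $n'=z-x<0$ and $H>0$. In that case $H>0$ on the whole rise, which means $n<\frac12$. This proves (i) and (ii).

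In case (iii), \eqref{drop} gives $H\le-\lambda/6$ at $x=1$ on the next rise. From there on
\[
x^2-y=n=\tfrac12-He^{2y}\ge\tfrac12+\tfrac\lambda6e^{2y},\qquad y\ge-1,
\]
which proves (iii).

For (iv), perturb the data slightly. The maximum $m_0$ persists as a labeled maximum. It keeps its label, because $\phi$ advances by $2\pi+o(1)$ between consecutive maxima in $H_0/2\le H\le3H_0$. Any earlier labeled maximum has $H>H_0$, so $L_m=\lambda\bar x$ for $m\le m_0$. For $m_0<m\le N$, continuity follows from the nondegeneracy of the critical points. The value of $N$ can change only if the stopping point is a maximum with $H=\lambda^2$. In that case (iii) shows that $L_m=2$ still holds for all $m$ greater than the unperturbed $N$. \qed

\subsection{The canard and its jump}

Define a function $V(L)$, $L\ge0$, parametrically by
\[
L=\frac{\zeta I_1(\zeta)}{4I_0(\zeta)},\qquad V=\frac{\zeta^2}8,
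\]
and put $\Psi(L)=V(L)-2L$. The identities $I_0'=I_1$ and $(\zeta I_1)'=\zeta I_0$ give
\begin{equation}\label{ric}
\frac{dL}{dV}=1-\frac{I_1^2}{I_0^2}=1-\frac{2L^2}V>0 .
\end{equation}
The quotient $I_1/(\zeta I_0)$ equals $\sum_k2/(\zeta^2+j_{0,k}^2)$, where $j_{0,k}$ are the positive zeros of the Bessel function $J_0$. It decreases strictly from $\frac12$ to $0$. Hence $\Psi$ has exactly one positive zero, where it changes sign, namely
\[
L_*=\zeta_*^2/16\approx0.691 .
\]

\begin{prop}\label{prop-jump}
Suppose that a trajectory starting in $\mathcal B$ has $L_N=L\in[\frac12,1]$. Then the next critical point of $x$ is a nondegenerate minimum, with coordinates $Q^u=(L,\Psi(L))+o(1)$. The estimate is uniform in the initial point.
\end{prop}
{\bf Proof}
Put $\hat y=\lambda^2y$ and $\hat z=\lambda z$. On the last rise, from $x=1$ on, Proposition \ref{prop-last}(ii) shows that $\hat y$ increases, that $\lambda x=\sqrt{\hat y}+o(1)$, and that
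\[
\frac{d\hat z}{d\hat y}=\frac{\lambda x-2\hat z+O(\lambda^2)}{\lambda x-\hat z}
\]
is uniformly bounded. Initially $(\hat y,\hat z)=o(1)$. By the Arzel\`a--Ascoli theorem, along any sequence $\beta\to0$ a subsequence converges to a solution of
\[
\frac{d\hat z}{d\hat y}=\frac{\sqrt{\hat y}-2\hat z}{\sqrt{\hat y}-\hat z},\qquad \hat z(0)=0,\qquad \hat z<\sqrt{\hat y}\ \text{ for }\hat y>0 .
\]
The right side decreases in $\hat z$, so this solution is unique. By \eqref{ric} it is given by $\hat z(L^2)=L+2L^2-V(L)$.

After the maximum, while $n<0$, we have $|x|<\sqrt y$. Over a time interval of length at most $1$, the quantities $\hat y$ and $\hat z$ then change by $o(1)$, and $|n|\le C\lambda^{-2}$. While $\lambda x\ge0.8L$, equation \eqref{neq} gives $|n|'\ge(c/\lambda)(|n|+1)$, so this stage lasts $O(\lambda\log(1/\lambda))$. While $|\lambda x|\le0.8L$ we have $n\le-c\lambda^{-2}$, so this stage lasts $O(\lambda)$. After that $|n|'\le-(c/\lambda)(|n|+1)$, so $n$ reaches zero transversally within time $O(\lambda\log(1/\lambda))$. There $x=-\sqrt y$. Hence $\lambda s=L+o(1)$, and \eqref{coords} gives
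\[
\lambda v=-L+2L^2-\hat z+o(1)=\Psi(L)+o(1).
\]
\qed

\subsection{The special solution}\label{sec-special}

For $d\ge0$ consider
\[
\mathcal R=\{x\le-\beta^{-2},\ \ 0\le n\le3,\ \ \tfrac34x\le z\le-4x\}.
\]
By \eqref{neq}, $n'>0$ on the face $n=0$, and $n'\le-|x|$ on the face $n=3$. On the other two lateral faces,
\[
(z-\tfrac34x)'\ge(\tfrac34\beta-a)|x|-\tfrac94>0,\qquad (z+4x)'\le\mu-4\beta|x|+12<0,
\]
respectively. In $\mathcal R$ the variable $x$ increases and $y'\le x/4$. Every trajectory in $\mathcal R$ therefore leaves it in finite time, transversally through $x=-\beta^{-2}$.

\begin{prop}\label{prop-gamma}
For $d=0$ there is a unique solution $\gamma$ that lies in $\mathcal R$ for all $t\le0$ and has $x(0)=-\beta^{-2}$. It depends continuously on $(\sigma,\ell)$. For fixed $\beta$, the exit point of a trajectory starting in $\mathcal R$ tends to $\gamma(0)$, uniformly, as $d\to0$ and its initial value of $x$ tends to $-\infty$.
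\end{prop}
{\bf Proof}
The exit face is compact, and the time spent in $\mathcal R$ tends to infinity because $n\le3$. Every limit of exit points thus lies on a solution of the stated kind. All the claims follow once we prove uniqueness.

Put $k=a/\beta$ and $q=z-kx$. As $t\to-\infty$, we have $x\to-\infty$, and $x$ and $q$ grow at most linearly. The equation $q'=\mu-\beta q-kn$ then shows that $q$ is bounded. The equation $n'=-2|x|n+(1-k)|x|+q$ shows that $n\to(1-k)/2$. With $x$ as independent variable,
\[
\frac{dq}{dx}=\frac{\mu-\beta q}n-k,\qquad \frac{dn}{dx}=2x+\frac{(1-k)|x|+q}n .
\]
For two such solutions and large $|x|$, the differences $\bar q=|q_1-q_2|$ and $\bar n=|n_1-n_2|$ satisfy, almost everywhere,
\[
\frac{d\bar q}{dx}\le-\frac{\beta\bar q}{n_1}+C_\beta\bar n,\qquad \frac{d\bar n}{dx}\le\frac{\bar q}{n_1}-c|x|\bar n .
\]
So $\bar q+\frac12\beta\bar n$ decays exponentially as $x$ increases. It is bounded as $x\to-\infty$, and hence it vanishes. \qed

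\begin{prop}\label{prop-rot}
The solution $\gamma$ reaches $\mathcal B$ at a point depending continuously on $(\sigma,\ell)$, where $\log R=-(\pi/2+o(1))/\lambda$. With the choice $\phi\in(0,\pi/2)$ at $\gamma(0)$, its rotation number is
\begin{equation}\label{rot}
N=\frac{1+o(1)}{\sigma\beta^2}=\frac{1+o(1)}{4\mu-\beta^2/2}.
\end{equation}
\end{prop}
{\bf Proof}
Put $r=p/v$ and $\nu=rs$. By \eqref{left}, $(\log v)'=-r$ and
\begin{align*}
r'&=\Omega-2(s-\rho)r+r^2-\kappa s^2/v,\\
\nu'&=s(\Omega-2\nu-\kappa s^2/v)+(2\rho-\lambda)\nu+\nu^2/s+\nu^2v/s^2 .
\end{align*}
At $\gamma(0)$ we have $s\sim\beta^{-2}$, $v\sim\beta^{-3}$ and $\nu=\frac12+o(1)$. Also $w=v+s$ and $w'=-\lambda s$, so $s=O(\lambda^{-3})$ while $v$ and $s$ are positive.

Fix a large $S$. While $s\ge S$ and $v\ge e^{-1/\lambda}$, the terms containing $\kappa$ are negligible, and the inequalities $v\le s^2$, $\frac14\le\nu\le1$ are preserved. Indeed, $\nu'=s(1-2\nu+o(1))+O(1)$, and on $v=s^2$ we have $(v-s^2)'=-p-2s(p-\lambda s)<0$. Once $v\le1$, the further decrease of $\log v$ is at most
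\[
\int\frac{dt}s\le\int_S^\infty\frac{dw}{\lambda(w-1)^2}=\frac1{\lambda(S-1)} .
\]
So the trajectory reaches $s=S$. Since $s'\ge-\lambda s$, it spends the preceding time $(\log2)/\lambda$ in $S\le s\le2S$, where $r\ge1/(8S)$. At $s=S$ we therefore have
\[
e^{-1/(\lambda(S-1))}\le v\le e^{-c/(\lambda S)},
\]
and still $\phi\in(0,\pi/2)$.

From here we continue to $s=\delta\lambda/2$. As long as $e^{-3/\lambda}\le R\le\lambda^{10}$, the forcing $\kappa s^2$ is negligible compared with $R$, and $s'=-\lambda s(1+o(1))$. The passage then takes time $O(\lambda^{-1}\log(1/\lambda))$. Fix a small $h>0$.

For $s\ge1+h$ we have $r'=1-2sr+r^2+o(1)$. So $r$ stays in $(0,1)$ and is attracted exponentially to within $o(1)$ of $s-\sqrt{s^2-1}$. For $|s-1|\le h$ we have $|(\log R)'|\le C$. For $s\le1-h$ the positive definite form $K=u^2+2suv+v^2$ satisfies $K'=(-2s+O(\lambda))K$. These estimates preserve the assumed bounds on $R$, and at $s=\delta\lambda/2$ they give
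\[
-\lambda\log R=\int_1^S\frac{s-\sqrt{s^2-1}}s\,ds+1+O(h+1/S)+o(1).
\]
The integral tends to $\pi/2-1$ as $S\to\infty$, and $h,S$ are arbitrary. This proves the formula for $R$.

The point $s=\delta\lambda/2$ lies in $\mathcal B$ and is reached transversally. On the way from $s=S$ the derivative $\phi'$ is bounded, so the angle gained is $o(\lambda^{-2})$. By \eqref{angle} and Proposition \ref{prop-last}(i), $N=(1+O(\delta)+o(1))/(4\lambda\rho)$. The labels do not depend on $\delta$, so \eqref{rot} follows. \qed

\subsection{The return after a spike}\label{sec-spike}

\begin{prop}\label{prop-spike}
Fix $\beta$, and let $d>0$ be small. A trajectory starting at $x=2/\lambda$ with $|y|\le x^2/4$ and $0\le z\le0.6x$ makes one spike and then enters $\mathcal R$. Its exit point from $\mathcal R$ depends continuously on the data and tends uniformly to $\gamma(0)$ as $d\to0$.
\end{prop}
{\bf Proof}
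In this proof $o(1)$ refers to $d\to0$. While $x\le1/(2d)$ we have $n\ge x^2/4$, $0<y'\le x$ and $|z'|\le x$, and the initial inequalities are preserved. So $x$ reaches $1/(2d)$ with $y,z=O(\log(1/d))$.

In the variables $(\tilde x,\tilde y,\tilde z)=(d\,x,d^2y,d\,z)$ and the time $t/d$,
\[
\tilde x'=\tilde x^2-\tilde x^3-\tilde y,\qquad \tilde y'=d^2(\tilde x-\tilde z),\qquad \tilde z'=d\,(d\mu+a\tilde x-\beta\tilde z).
\]
The trajectory reaches $\tilde x=0.9$ in bounded time, with $\tilde y,\tilde z=o(1)$. The set
\[
\{0.6\le\tilde x\le1.01,\ \ \tilde y\ge-0.001,\ \ 0\le\tilde z\le0.55\}
\]
can be left only through $\tilde x=0.6$. It is left, because $\tilde y'\ge0.05d^2$ in it. A downward crossing of $\tilde x=\frac23$ requires $\tilde y\ge\frac4{27}$. Once $\tilde y\ge\frac4{27}+d$, we have $\tilde x'\le-d$, and the exit occurs within time $1/d$. Hence $\tilde y=\frac4{27}+O(d)$ at the exit.

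Next $\tilde x$ falls to $-0.3$ in bounded time, with $\tilde x'<0$. Then $\tilde n=\tilde x'$ satisfies
\[
\tilde n'=(2\tilde x-3\tilde x^2)\tilde n+d^2(\tilde z-\tilde x),
\]
with coefficient at most $-0.8$ and forcing at least $d^2/4$. So $\tilde n$ reaches zero in time $O(\log(1/d))$, during which $\tilde y$ and $\tilde z$ change by $o(1)$. At that moment $\tilde x=-\frac13+o(1)$ and $-o(1)\le\tilde z\le0.55+o(1)$, so the trajectory is in $\mathcal R$. All crossings of $x=1/(2d)$ and $x=-\beta^{-2}$ are transversal, and Proposition \ref{prop-gamma} completes the proof. \qed

\subsection{Matching}

\noindent{\bf Proof of Theorem \ref{thm-yes}}
Restrict $\ell$ to $[L_*-\eta',L_*+\eta']\subset(0.55,0.95)$, where $0<\eta'<\eta/10$. By \eqref{pars}, the resulting pairs $(a,\mu)$ are admissible for small $\beta$.

Consider a continuous family of trajectories starting in $\mathcal B$, with a continuous choice of angle. Fix a label $m$ and put $L=L_m$. Where $\frac12<L<1$ we have $N=m$, and the mismatch
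\[
\Phi=Q^u-Q^s=(L-\ell,\Psi(L))+o(1)
\]
is defined and continuous, by Propositions \ref{prop-stable} and \ref{prop-jump}. At a zero of $\Phi$ the trajectory lies in $W^s(P)$.

Let $\Gamma$ be a continuous cutoff supported in $(\frac12,1)$ and equal to $1$ on $[0.55,0.95]$. By Proposition \ref{prop-last}(iv),
\[
\tilde\Phi=\Gamma(L)\Phi+(1-\Gamma(L))\,(L-\ell,\Psi(L))
\]
is continuous on the whole family. At its zeros $L=\ell+o(1)$, so near them it agrees with $\Phi$. Deform $\tilde\Phi$ linearly to $(L-\ell,\Psi(L))$, and then linearly to
\begin{equation}\label{model}
(L-\ell,\Psi(\ell)).
\end{equation}
For small $\beta$, no zero occurs during this deformation at $\ell=L_*\pm\eta'$ or at $L\notin[\frac12,1]$. The second component of \eqref{model} has opposite signs at $\ell=L_*\pm\eta'$. The first is negative where $N>m$ and positive where $N<m$. We will use the fact that a continuous map on a box has Brouwer degree $\pm1$ if each component has opposite strict signs on its own pair of opposite faces.

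\smallskip
\emph{Part (a).} The local unstable manifold of $P$ is a graph over $(u,v)$. Take its points with $R=R_0$ and angle $\psi\in\mathbb R$. For small $R_0$ they lie in $\mathcal B$. Increasing $\psi$ by $2\pi$ increases $m_0$ and $N$ by one. At $\psi=0$ both are bounded uniformly in $(\sigma,\ell)$. We can therefore choose $m'$ and then $\psi_1$ so that $N<m'$ at $\psi=0$ and $m_0>m'$ at $\psi=\psi_1$. For each $\sigma$, the map $\tilde\Phi$ with label $m'$ has degree $\pm1$ on the $(\psi,\ell)$ rectangle. A zero gives a homoclinic orbit with $\beta\max x=2L+o(1)=2\ell+o(1)$.

Take a small neighborhood $U$ of the compact set of all zeros $(\psi,\sigma,\ell)$. On $\bar U$ the mismatch is determined by the local invariant manifolds of $P$ and by orbit segments of bounded duration that end transversally on $n=0$. For small $d$ the corresponding mismatch $\Phi_d$ is therefore defined and continuous, and $\Phi_d\to\Phi$ uniformly on $\bar U$. Here we keep the same function $Q$ of $(x,z)$ as coordinates on $n=0$. The degree on each slice $\sigma={\rm const}$ of $U$ is unchanged, which proves (a).

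\smallskip
\emph{Part (b).} Use the family $\gamma$ on the $(\sigma,\ell)$ rectangle. By \eqref{rot}, there are at least $K_\beta$ integers $m$ such that $N>m$ on the side $\sigma=\sigma_1$ and $N<m$ on the side $\sigma=\sigma_2$. For each of them the corresponding map $\tilde\Phi^\gamma_m$ has degree $\pm1$, and so has a zero. At that zero $N=m$, so different labels give different pairs.

\smallskip
\emph{Part (c).} Fix one of these $m$. We add an equation that selects a spiking trajectory in the unstable manifold. Let $L^u_{m'}(\psi,\sigma,\ell)$ be the function $L_{m'}$ of the family in part (a). Let $x_e>0$ satisfy $\frac12e^{-2x_e^2}=2\lambda^2$, and put
\[
\Theta=L^u_{m'}-\lambda x_e .
\]
Then $\Theta>0$ at $\psi=0$ and $\Theta<0$ at $\psi=\psi_1$. Hence $(\Theta,\tilde\Phi_m^\gamma)$ has degree $\pm1$ on the $(\psi,\sigma,\ell)$ box.

Choose a neighborhood $U_m$ of its zero set on whose closure two conditions hold. First, $\gamma$ has $0.55<L_m<0.95$. Second, the maximum $m'$ of the unstable trajectory has $\lambda^2<H<3\lambda^2$. By Proposition \ref{prop-last}(ii) and (iii), this trajectory reaches $x=2/\lambda$ transversally and satisfies the inequalities of Proposition \ref{prop-spike} strictly.

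For small $d>0$, the trajectory in the unstable manifold with the same $\psi$ does the same. It makes one spike and returns to $x=-\beta^{-2}$ uniformly close to $\gamma(0)$. It then follows $\gamma$, for a time bounded independently of $d$, to the minimum after the maximum $m$. Its mismatch $\Phi_d$ with $W^s(P)$ at that minimum is continuous, and it converges to $\tilde\Phi_m^\gamma$ uniformly on $\bar U_m$. Thus $(\Theta,\Phi_d)$, with $\Theta$ still defined at $d=0$, has a zero in $U_m$. This is a homoclinic orbit with exactly one spike.

On $\bar U_m$ the rotation number of $\gamma$ equals $m$, so different labels again give different pairs. There are finitely many labels, so one $d_0(\beta)$ serves for all of them. \qed

\begin{rem}
{\rm The persistence argument in part (a) uses only $C^1$ closeness on a compact set. It therefore also gives Shilnikov orbits in the full normal form of \cite{G08,GM}, for small $\beta$ and for $|B|$ small depending on $\beta$.}
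\end{rem}

\section{Discussion}\label{sec-disc}

For small $\beta$ and sufficiently small $\eps$, the canard mechanism and the Shilnikov mechanism occur on the same orbit of \eqref{orig}. The homoclinic bifurcation anticipated in \cite{JKR} does take place, and the distance between the special solution and the stable manifold of $P$ does vanish. Since the admissible indices include values below one, both subthreshold chaos and chaotic MMOs follow.

Theorem \ref{thm-no} shows that homoclinicity can also be truly incomplete. We have $\Delta<0$ whenever $a\le\beta/2$ and $\mu\ge0$. This includes the values $a\approx0.427$, $\beta\approx0.942$ obtained from the neuron in \cite{JKR}. For these values, fixed $\mu\ge0$ and sufficiently small $\eps$, the saddle-focus has no homoclinic orbit.

Formula \eqref{rot} counts turns about the axis $u=v=0$, for parameters exponentially close to the resonance. The folded node theory for $a=\beta=0$ gives approximately $1/(4\mu)$ turns \cite{W05}. Our count is larger, with $\mu$ replaced by its distance from the approximate Hopf value $\beta^2/8$. This agrees with the observation in \cite{JKR} that the folded node prediction is an underestimate.

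The results have several limits. The thresholds for $\beta$ and $\eps$ are not explicit, so nothing is claimed for the value $\eps\approx0.276$ used in \cite{JKR} or for the underlying conductance-based model. The degree argument gives neither uniqueness nor transversality of the connections. The chaotic sets are of saddle type, and we have not shown that there are chaotic attractors. Finally, the Koper model lies outside our parameter regime. Its stable manifold obeys a recursion of the form \eqref{rec}, and the signs in that recursion may offer a route to a proof for the orbits computed in \cite{GL}.

\end{document}
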